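# Forgetting the Past in Dynamic Consistent $k$-Center Clustering: One Swap versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

If a clustering algorithm may change only a few centers per update, for how long must a deleted point keep influencing its output? Forster and Skarlatos [SODA '25] showed that one swap per update, the optimal worst-case recourse, suffices to maintain a constant-factor approximation for $k$-center deterministically. Their algorithm keeps *zombie clusters*, whose shape is inherited from points that have left the input. We ask whether such a dependence on the past can be avoided. An algorithm has *horizon* $T$ if its output is determined by the current point set, the last $T$ updates, and the time.

We prove that the answer changes sharply between one swap and two. With recourse $1$, the best deterministic approximation ratio is $\Theta(k)$ for **every finite horizon**, however large. With recourse $2$, a constant ratio is possible with horizon $2k$, and this horizon is optimal up to a constant factor. More generally, recourse $\rho$ and horizon $T$ force ratio $\Omega(1+k/(\rho(T+1)))$, and we match this bound whenever $T=0$ or $\rho\ge16$. The lower bounds hold in Euclidean space and for computationally unbounded algorithms.

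Our algorithm with recourse $1$ keeps no state. It reads its centers off a minimum-weight matching, and its solutions for different $k$ are nested. In doubling metrics and in minor-free graph metrics it achieves a constant ratio.

## 1 Introduction

In the $k$-center problem we choose at most $k$ *centers* from a finite point set $P$ in a metric space, so as to minimize the largest distance from a point of $P$ to its nearest center. The farthest-first rule of Gonzalez [Gon85] gives a $2$-approximation. In the *fully dynamic* setting, an adversary inserts and deletes points one at a time. *Consistent clustering* asks for solutions that stay good while changing little. The *recourse* of an algorithm is the largest number of centers that it swaps in one update.

A small recourse ties each solution to the previous one, and through it to the whole history. This is often unwanted. Two replicas that hold the same data and receive the same updates should eventually agree on their centers. A point whose owner asked for its removal should eventually stop affecting the published solution. Recomputing from scratch achieves both goals, but it may replace all $k$ centers at once.

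We study how far these requirements can be reconciled. A deterministic algorithm has *horizon* $T$ if its centers at time $t$ are determined by $t$, the current point set, and the last $T$ updates. It is *memoryless* if its centers are determined by the current point set alone.

### 1.1 Related Work

Lattanzi and Vassilvitskii [LV17] initiated the study of consistent clustering, for insertions only. Łącki, Haeupler, Grunau, Rozhoň, and Jayaram [ŁHGJ+24] gave a deterministic fully dynamic $24$-approximation for $k$-center with recourse $2$. Forster and Skarlatos then removed the second swap.

**Theorem 1.1 ([FS25]).** *In every metric space there is a deterministic fully dynamic $50$-approximation algorithm for $k$-center with recourse $1$.*

Grilnberger and Skarlatos [GS26] reduced the update time of this algorithm. They also obtained a randomized algorithm with constant worst-case recourse and near-optimal worst-case update time. Fan [Fan26] gave worst-case guarantees for $k$-median. Against an oblivious adversary, Bhattacharya, Costa, Farokhnejad, Lattanzi, and Parotsidis [BCFL+25] obtained constant *expected* recourse for $k$-center. They use random greedy maximal independent sets, which are history independent [CHK16].

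History independence is a classical requirement for data structures [NT01]. Immorlica, Lucier, Mobius, and Siderius [ILMS24] studied online estimation when old data must be discarded. The recourse of a memoryless algorithm is also known as its worst-case sensitivity. Yoshida and Zhou [YZ21] proved a Ramsey-type lower bound on the sensitivity of deterministic matching algorithms.

**Motivation and Open Question.** When the adversary deletes a center, the algorithm of Theorem 1.1 keeps its cluster as a zombie cluster. The analysis measures this cluster from its last non-zombie center, which may have been deleted long ago. It is not clear whether this belongs to the method or to the problem. To our knowledge, the following question has not been considered.

> *Can a deterministic constant-factor approximation algorithm with optimal recourse ever forget its past? If not, how much recourse is needed, and how soon can the past be forgotten?*

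### 1.2 Our Contributions

The answer to the first question is no. With recourse $1$, no finite horizon is asymptotically better than having no memory.

**Theorem 1.2.** *For all integers $k\ge1$ and $T\ge0$:*

- *There is a finite subset of Euclidean space in which every deterministic algorithm with recourse $1$ and horizon $T$ has ratio at least $k/24$. This holds even if the point set never has more than $4T+3k$ points.*
- *In every metric space there is a deterministic memoryless algorithm with recourse $1$ and ratio $4k-2$.*

A second swap removes the obstacle.

**Theorem 1.3.** *For every $\rho\ge2$ and every metric space, there is a deterministic fully dynamic $O(1)$-approximation algorithm with recourse $\rho$ and horizon $2\lceil k/(\rho-1)\rceil$.*

**Comparison with Theorem 1.1.** Theorem 1.1 shows that recourse $1$ and recourse $2$ allow the same ratio up to a constant factor. Once the horizon is finite and at least $2k$, they differ by a factor of $\Theta(k)$. In particular, for large $k$, no modification of the algorithm of [FS25] keeps its guarantees and has a finite horizon.

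The horizon in Theorem 1.3 is optimal up to a constant factor. It is one point of a trade-off among the three parameters.

**Theorem 1.4.** *For all integers $k,\rho\ge1$ and $T\ge0$:*

- *There is a finite subset of Euclidean space in which every deterministic algorithm with recourse $\rho$ and horizon $T$ has ratio at least $\frac{k}{8\rho(T+1)}$.*
- *If $T=0$ or $\rho\ge16$, then in every metric space there is a deterministic algorithm with recourse $\rho$, horizon $T$, and ratio $O\big(1+\frac{k}{\rho(T+1)}\big)$.*

For $2\le\rho\le15$, our bounds match when $T=O(1)$ and when $T\ge2k$. We do not determine the ratio for the horizons in between.

Finally, memory is needed only in high-dimensional spaces.

**Theorem 1.5.** *There is a deterministic memoryless $O(1)$-approximation algorithm with recourse $1$ in every metric space of bounded doubling dimension, and in the shortest-path metric of every weighted graph that excludes a fixed minor. Its solutions for different $k$ are nested.*

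The algorithms for general metrics take polynomial time per update. They need only distances and comparisons of point identifiers. The algorithm of Theorem 1.5 uses an order of the ambient space that is fixed in advance. We have not optimized constants or update times.

### 1.3 Structure of the Paper

Section 2 explains the ideas, and Section 3 fixes notation. Section 4 proves both lower bounds. Section 5 presents the memoryless algorithms, Section 6 proves Theorem 1.3, and Section 7 combines the two to complete Theorem 1.4.

## 2 Technical Overview

### 2.1 One Swap Cannot Forget

Take a path of evenly spaced points, and delete its first point in one run and its last point in another. If the algorithm has forgotten which deletion occurred, then by Ramsey's theorem we can choose the path so that it selects the same *positions* in both runs. The two solutions are then shifts of each other, yet they differ by few swaps. So the centers form few consecutive blocks, and a long stretch of the path has no center. This proves the general lower bound, which weakens as $T$ grows.

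For recourse $1$, we show that the adversary can stop two runs from ever using the extra time. We add many small, distant groups of points, each of which needs a center. Two runs that are about to agree must already share their only center in one of these groups. The adversary deletes that center. Both runs must spend their one swap inside the group, so their disagreement survives.

### 2.2 One Swap without Memory

Fix an order of the points. We partition $P$ into $k$ increasing chains whose steps are as short as possible, and open the first point of each chain. This partition is a minimum-weight matching. An update may rearrange the chains extensively, but an exchange argument shows that it replaces at most one first point.

### 2.3 Two Swaps Can Forget

We periodically restart the algorithm of [FS25] and move from the old solution to the new one. The new solution itself moves by one swap per update. Therefore both of our swaps must go toward it, including those that the update forces. We freeze the Voronoi cells of the old solution and keep a center in every cell that the new solution occupies. We also keep each remaining old center alone in its cell. The first rule bounds the cost when the optimum is large, and the second bounds it when the optimum has collapsed.

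To forget in far fewer than $k$ steps, consecutive restarts must share most of their centers. We obtain the shared centers from the memoryless algorithm.

## 3 Preliminaries

Let $(\mathcal X,\operatorname{dist})$ be a metric space with a fixed total order $\prec$, which we use to break all ties. For finite $P\subseteq\mathcal X$, let
$$\operatorname{cost}(P,S)=\max_{p\in P}\operatorname{dist}(p,S),\qquad R_k(P)=\min_{S\subseteq P,\ |S|\le k}\operatorname{cost}(P,S).$$
The empty point set has cost $0$. An optimal solution partitions $P$ into at most $k$ *optimal clusters*, each of diameter at most $2R_k(P)$.

An *update sequence* is a sequence $P_0,P_1,\dots$ of finite sets in which consecutive sets differ by one point. Our algorithms accept any $P_0$, and our lower bounds use $P_0=\emptyset$. At time $t$, an algorithm outputs $S_t\subseteq P_t$ with $|S_t|\le k$. It has *ratio* $\alpha\ge1$ if always $\operatorname{cost}(P_t,S_t)\le\alpha R_k(P_t)$. The *swap distance*
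$$\operatorname{sw}(S,S')=\max\{|S\setminus S'|,\,|S'\setminus S|\}$$
satisfies the triangle inequality. The algorithm has *recourse* $\rho$ if always $\operatorname{sw}(S_{t-1},S_t)\le\rho$.

**Definition 3.1 (Horizon).** A deterministic algorithm has *horizon* $T$ if, for every $t$, any two update sequences that have the same sets $P_u$ for $\max\{0,t-T\}\le u\le t$ receive the same output $S_t$. It is *memoryless* if $S_t$ is a function of $P_t$.

**Lemma 3.2.** *Let $R=R_k(P)$.*

1. *Among any $k+1$ points of $P$, two are within distance $2R$.*
2. *If $|Q\setminus P|\le h$, then $R_{k+h}(Q)\le2R$.*
3. *If $Q\subseteq P$, the first $k$ points of a farthest-first traversal of $Q$ have cost at most $2R$ on $Q$.*

*Proof.* For (1), two of the points share an optimal cluster. For (2), open $Q\setminus P$ and one point of $Q$ from each optimal cluster that meets $Q$. For (3), a larger cost would give $k+1$ points contradicting (1). ∎

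We use the algorithm of Forster and Skarlatos in the following form.

**Theorem 3.3 ([FS25]).** *There is a deterministic algorithm $\mathcal F$ that can be started on any point set and maintains $S\subseteq P$ such that:*

1. *$|S|=\min\{k,|P|\}$, and the recourse is $1$.*
2. *$\operatorname{cost}(P,S)\le50R_k(P)$.*
3. *Any two centers are at distance at least $\operatorname{cost}(P,S)/25$.*
4. *Deleting a point outside $S$ does not change $S$.*

Items 1 and 2 are Theorem 4.1 of [FS25]. Item 3 follows from Invariants 2 and 3 in their Section 4: in their notation, the centers are more than $r^{(\delta-1)}$ apart, and the cost is at most $5r^{(\delta)}=25r^{(\delta-1)}$. Item 4 is the first case of their deletion procedure.

Whenever $|P|\le k$, we let $\mathcal F$ output $P$, and we restart it when $|P|$ returns to $k+1$. This preserves all four items, because two $k$-subsets of a $(k+1)$-set are within one swap.

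## 4 Lower Bounds

In this section we prove the first items of Theorems 1.2 and 1.4. The algorithm may know the metric space in advance. Using Ramsey's theorem to make identifiers useless is a standard idea [NS95, YZ21]. Here it must also make coordinates useless.

### 4.1 Windows

**Lemma 4.1.** *Let $\ell\ge1$ and $n=3\ell$. There are a finite set $Y$ in Euclidean space and a family of sequences $(x_1,\dots,x_n)$ in $Y$, called windows, with the following properties.*

1. *In every window, $\frac58|i-j|\le\operatorname{dist}(x_i,x_j)\le|i-j|$.*
2. *Suppose that every window is assigned a subset of $[n]$, called its pattern. Then there are distinct points $x_1,\dots,x_{n+1}$ such that $(x_1,\dots,x_n)$ and $(x_2,\dots,x_{n+1})$ are windows with the same pattern.*

*Proof.* Put $H=2n$, $h=2H-1$, and $w_j=\max\{0,H-|j-H|\}$ for $j\in\mathbb Z$. Thus $w_j>0$ exactly for $1\le j\le h$. By Ramsey's theorem, choose $N$ such that every coloring of the $(h+n-1)$-subsets of $[N]$ with $2^n$ colors has a monochromatic set of size $h+n$.

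Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and let $Y$ consist of the points
$$x(a_1,\dots,a_h)=\frac1{\sqrt{2H}}\sum_{j=1}^hw_je_{a_j},\qquad 1\le a_1<\dots<a_h\le N.$$
Different tuples give points with different supports. Every sequence $b_1<\dots<b_{h+n-1}$ in $[N]$ defines a window by $x_i=x(b_i,\dots,b_{i+h-1})$. For property 2, take a monochromatic set of size $h+n$ and omit its last or its first element.

For property 1, let $1\le u<n$. Then
$$\|x_i-x_{i+u}\|^2=\frac1{2H}\sum_{j\in\mathbb Z}(w_j-w_{j-u})^2 .$$
For $u=1$ this equals $1$, so the triangle inequality gives the upper bound. The terms with $u\le j\le H$ or $H+u\le j\le2H$ equal $u^2$, and there are at least $H$ of them. Hence the distance is at least $u/\sqrt2\ge5u/8$. ∎

The $\ell$ points $x_2,x_5,\dots,x_{n-1}$ cover a window within distance $1$.

**Lemma 4.2.** *Let $x_1,\dots,x_{n+1}$ be as in Lemma 4.1, and let $I\subseteq[n]$ have size at most $\ell$. Suppose that*
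$$S\cap Y=\{x_i:i\in I\},\qquad S'\cap Y=\{x_{i+1}:i\in I\},\qquad \operatorname{sw}(S,S')\le g.$$
*Then some $x_i$ with $i\le n$ is at distance at least $\frac{5\ell}{8(g+1)}$ from $S\cap Y$.*

*Proof.* If $i\in I$ and $i-1\notin I$, then $x_i\in S\setminus S'$. So $I$ consists of at most $g$ intervals, and $[n]\setminus I$ consists of at most $g+1$ intervals. Since $|[n]\setminus I|\ge2\ell$, one of the latter has at least $2\ell/(g+1)$ elements. Its middle element differs by at least $\ell/(g+1)$ from every element of $I$. Property 1 of Lemma 4.1 finishes the proof. ∎

### 4.2 Arbitrary Recourse

*Proof of the first item of Theorem 1.4.* Take $\mathcal X=Y$ from Lemma 4.1 with $\ell=k$, and let $T'\in\{T,T+1\}$ be even. Given a window, consider any update sequence whose point set at time $n+2$ is this window. Let it continue by deleting and reinserting the first point of the window $T'/2$ times. The final time and the last $T+1$ point sets depend only on the window, and hence so does the final output. Let the pattern of the window be the set of positions of this output.

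Lemma 4.1 gives points $x_1,\dots,x_{n+1}$. Insert all of them. Then delete $x_{n+1}$ in one run and $x_1$ in another, and continue each run as above. Both final outputs are within $\rho(T'+1)$ swaps of the common output at time $n+1$. So Lemma 4.2 applies with $g=2\rho(T+2)$, and $g+1\le5\rho(T+1)$. The first run ends with cost at least $\frac{k}{8\rho(T+1)}$, while the optimum is at most $1$. ∎

### 4.3 Recourse 1

We may assume $k>24$. Put $\ell=\lfloor k/4\rfloor\ge k/5$ and $z=\lceil4T/k\rceil$, and take $Y$ from Lemma 4.1. Add $k-\ell$ *reservoirs*. Each is a set of $z+1$ points of diameter at most $1$, at distance more than $k$ from $Y$ and from the other reservoirs. Let $Z$ be their union, and let $\mathcal X=Y\cup Z$. All point sets used below have at most $|Z|+n+1\le4T+3k$ points.

Suppose that an algorithm has recourse $1$, horizon $T$, and ratio less than $k/24$. Call a point set *admissible* if it consists of a window and a nonempty subset of every reservoir. An admissible set has optimum at most $1$. The output on such a set must therefore meet every reservoir. Consequently, at most $\ell$ centers lie in the window, and at most $\ell$ reservoirs contain more than one center.

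**Lemma 4.3.** *Let $W$ be the point set of a window. Any two update sequences of equal length that end in $W\cup Z$ receive the same final output.*

*Proof.* Suppose that the outputs differ. We append the same $T$ deletions to both sequences, keeping the point set admissible and the outputs different. This contradicts Definition 3.1.

Let $S\ne S'$ be the outputs after fewer than $T$ of these deletions. Fewer than $T/z\le k/4$ reservoirs have been reduced to one point. There are two cases.

1. Assume that $\operatorname{sw}(S,S')\ge3$. Delete any point of a reservoir that has at least two points. Each output moves by at most one swap, so the outputs remain different.

2. Assume that $\operatorname{sw}(S,S')\le2$. At most four reservoirs meet $S\triangle S'$. So in at least $(k-\ell)-\ell-4\ge k/4$ reservoirs, both outputs have exactly one center, and it is the same center. One of these reservoirs has at least two points. Delete its center. Each run loses this center and must open another point of the same reservoir, which uses up its swap. Neither output changes outside the reservoir, and that is where they differ. ∎

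*Proof of the first item of Theorem 1.2.* For every window $W$, some update sequence of length $|Z|+n+2$ ends in $W\cup Z$: insert this set, and then insert and delete one more point of $Y$. By Lemma 4.3, the final output does not depend on the choice of sequence. Let the pattern of the window be the set of positions that this output occupies in it.

Lemma 4.1 gives points $x_1,\dots,x_{n+1}$. Insert $Z$ and these points. Then delete $x_{n+1}$ in one run and $x_1$ in another. The two outputs are within two swaps. By Lemma 4.2 with $g=2$, some point of the first window is at distance at least $5\ell/24\ge k/24$ from all centers in $Y$. The centers in $Z$ are more than $k$ away from it. Since the optimum is at most $1$, this contradicts the assumed ratio. ∎

These sequences consist of insertions followed by deletions. The same proof therefore applies to decremental algorithms that receive an initial point set.

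## 5 Memoryless Consistent $k$-Center Clustering

This section proves the second item of Theorem 1.2, the case $T=0$ of Theorem 1.4, and Theorem 1.5. All three rest on one rule for choosing centers.

**Theorem 5.1.** *There is a polynomial-time rule that assigns to every finite $P$ and every $k\ge1$ a set $S_k(P)\subseteq P$ of size $\min\{k,|P|\}$ such that:*

- *$\operatorname{sw}(S_k(P),S_k(P\cup\{p\}))\le1$ for every point $p$.*
- *$S_k(P)\subseteq S_{k+1}(P)$.*
- *$\operatorname{cost}(P,S_k(P))\le(4k-2)R_k(P)$.*

### 5.1 Memoryless Algorithm

If $|P|<k$, let $S_k(P)=P$. Otherwise, build a bipartite graph with a *tail* $v^+$ and a *head* $v^-$ for every $v\in P$. It has an edge $u^+v^-$ of length $\operatorname{dist}(u,v)$ whenever $u\prec v$. Reading this edge as "$v$ follows $u$", the matchings of size $|P|-k$ correspond to the partitions of $P$ into $k$ increasing *chains*. This is Fulkerson's reduction [Ful56]; a weighted version solves the offline $k$-server problem [CKPV91].

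Sort the edges by increasing length, breaking ties by $\prec$ on tails and then on heads. Give the $i$-th edge weight $2^i$. Let $M_k(P)$ be the unique minimum-weight matching of size $|P|-k$. The set $S_k(P)$ consists of the first points of its $k$ chains, that is, the points whose heads are unmatched.

The weights have $O(|P|^2)$ bits, so the rule runs in polynomial time. Of two matchings, the heavier one is the one that contains the last edge of their symmetric difference. Hence $M_k(P)$ does not change if the weights are taken from the graph of a superset of $P$.

### 5.2 Analysis of the Memoryless Algorithm

**Lemma 5.2.** *The first two items of Theorem 5.1 hold.*

*Proof.* For the first item, we may assume that $|P|\ge k$ and $p\notin P$. Let $P'=P\cup\{p\}$, $M=M_k(P)$, and $M'=M_k(P')$, and use the weights of $P'$. The components of $M\triangle M'$ are alternating paths and cycles. The *surplus* of a component is its number of $M'$-edges minus its number of $M$-edges. Each surplus is $-1$, $0$, or $1$, and they sum to $1$.

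Call a component *free* if it contains neither $p^+$ nor $p^-$. Any other component is a path that ends at $p^+$ or $p^-$ with an $M'$-edge, so its surplus is nonnegative.

No nonempty union $C$ of free components has total surplus $0$. Otherwise, $M\triangle C$ and $M'\triangle C$ would be matchings on $P$ and $P'$ of sizes $|M|$ and $|M'|$. By uniqueness they would be strictly heavier than $M$ and $M'$, respectively. This is impossible, since the sum of the two weights is unchanged. Thus either all free components have surplus $1$, or all have surplus $-1$.

Let $v\in S_k(P)\setminus S_k(P')$. Then $v^-$ is an end of a path that begins with an $M'$-edge. If this path had even length, it would finish with an $M$-edge, and so it would be free with surplus $0$. Hence it has odd length and surplus $1$, and its other end is a tail. In particular, different points $v$ give different paths.

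If no component has negative surplus, then exactly one component has surplus $1$. Otherwise all free components have surplus $-1$, and the path of $v$ must end at $p^+$. In both cases there is at most one such $v$. Both center sets have size $k$, so the first item follows.

For the second item, we may assume $|P|>k$. Compare $M=M_{k+1}(P)$ with $M'=M_k(P)$ in the same way. Now all components are free, so $M\triangle M'$ is a single path of surplus $1$. Every head matched by $M$ is then matched by $M'$. ∎

**Lemma 5.3.** *Every edge of $M_k(P)$ has length at most $2R_k(P)$.*

*Proof.* Refine the optimal clusters into exactly $k$ nonempty sets, and sort each set by $\prec$. The resulting matching has only edges of length at most $2R_k(P)$. Any matching with a longer edge is heavier. ∎

*Proof of Theorem 5.1.* It remains to bound the cost. Put $R=R_k(P)$. We claim that if a sequence has steps of length at most $2R$ and meets at most $j$ optimal clusters, then its ends are within $(4j-2)R$. Jump from its first point to its last point in the same cluster. If the sequence continues, take one more step. These moves have total length at most $4R$, and the rest of the sequence meets at most $j-1$ clusters. The claim follows by induction. By Lemma 5.3, it applies with $j=k$ to every initial segment of a chain. ∎

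### 5.3 Larger Recourse

Only a few parts of $P$ can be far from $S_k(P)$. Let $G_{k,m}(P)$ be obtained from $S_k(P)$ by adding a farthest point $m$ times, stopping if all of $P$ has been chosen.

**Lemma 5.4.** *$\operatorname{cost}(P,G_{k,m}(P))\le\big(\frac{10k}{m+1}+6\big)R_k(P)$.*

*Proof.* Put $R=R_k(P)$ and $J=\lfloor k/(m+1)\rfloor$. Suppose that the cost $\beta$ exceeds $(10J+6)R$. Then $|P|>k$, so $R>0$. Let $q_1,\dots,q_{m+1}$ be the added points, followed by one more farthest point. They are at distance at least $\beta$ from each other and from $S_k(P)$.

Walk from $q_i$ back to the first point of its chain. For $0\le j\le J$, let $y_{ij}$ be the first point of the walk at distance at least $5jR$ from $q_i$. By Lemma 5.3, $\operatorname{dist}(q_i,y_{ij})\le(5j+2)R$. Two of these points with the same $i$ are at least $3R$ apart. Two with different $i$ are at least $\beta-2(5J+2)R>2R$ apart. There are $(m+1)(J+1)>k$ of them, contradicting Lemma 3.2(1). ∎

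**Corollary 5.5.** *For every $\rho\ge1$, there is a memoryless algorithm with recourse $\rho$ and ratio $20k/\rho+8$.*

*Proof.* Put $m=\lfloor(\rho-1)/2\rfloor$, so that $m+1\ge\rho/2$. Output the first $\min\{k,|P|\}$ points of a farthest-first traversal of $G_{k,m}(P)$. The output is within $m$ swaps of $S_k(P)$, so the recourse is at most $2m+1\le\rho$. Lemmas 5.4 and 3.2(3) give the ratio. ∎

### 5.4 Choosing the Order

So far $\prec$ was arbitrary. Say that it has *stretch* $\gamma$ if, for every $r$, every increasing sequence with steps of length at most $r$ has its ends within $\gamma r$. By Lemma 5.3, the rule $S_k$ then has ratio $2\gamma$.

For $q\ge2$ and $c\ge1$, call $\mathcal X$ *$(q,c)$-colorable* if the following holds for every $s>0$. The space has a partition into parts of diameter at most $cs$, colored with $q$ colors, such that points in different parts of the same color are more than $s$ apart. The existence of such a $c$ means that the Assouad–Nagata dimension is at most $q-1$.

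The next lemma is an all-scales version of the low-diameter orderings of Ghaffari, Kuhn, and Maus [GKM17]. Ordering a space along nested partitions is familiar from universal tours [JLNR+05].

**Lemma 5.6.** *A $(q,c)$-colorable space has an order of stretch $\lambda^2$, where $\lambda=2q^2(c+1)$.*

*Proof.* First let $\mathcal X$ be finite. Let $s_0$ be its smallest positive distance, and put $s_i=\lambda^is_0$. We build nested colored partitions. At level $i$, the parts have diameter at most $(c+\frac12)s_i$, and different parts of one color are more than $s_i/2$ apart.

Level $0$ consists of singletons of one color. For level $i$, choose a representative of each part of level $i-1$. Merge the parts whose representatives lie in the same part of the given partition for $s=s_i$, and use the color of that part. Both properties hold because $(2c+1)s_{i-1}\le s_i/2$. Once $i\ge1$ and $s_i$ is at least the diameter of $\mathcal X$, use a single part.

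Order the children of each part by color, with ties broken arbitrarily. Order the points lexicographically from the top level down. Then every part is an interval.

Consider an increasing sequence whose longest step has length $r\ge s_0$, and choose $i\ge1$ with $s_{i-1}/2<r\le s_i/2$. Split the sequence into *blocks* according to the parts of level $i+1$. Within a block, each move to another part of level $i$ strictly increases the color. So a block meets at most $q$ such parts. Its first point is therefore within $q(c+1)s_i$ of all its points and of the first point of the next block.

Suppose that there are more than $q$ blocks. Two of the first $q+1$ lie in different parts of level $i+1$ with the same color. Their first points are within $q^2(c+1)s_i=s_{i+1}/2$, a contradiction. So there are at most $q$ blocks, and the ends of the sequence are within $s_{i+1}/2<\lambda^2r$.

For infinite $\mathcal X$, every finite subspace is $(q,c)$-colorable, and each condition on the order involves finitely many points. The lemma follows by compactness. ∎

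*Proof of Theorem 1.5.* A space of doubling dimension $d$ is $(2^{O(d)},2)$-colorable. To see this, take the Voronoi cells of an $s$-net, and color greedily so that net points within $3s$ receive different colors. For every graph $H$, the metrics of $H$-minor-free weighted graphs are $(3,c_H)$-colorable for a constant $c_H$. This is a theorem of Liu [Liu23, Theorem 1.3], proved independently by Distel. Now apply Theorem 5.1 and Lemma 5.3 with the order of Lemma 5.6. ∎

**Corollary 5.7.** *A normed space admits deterministic algorithms whose ratio, recourse, and horizon are all bounded independently of $k$ if and only if it is finite-dimensional.*

*Proof.* Finite-dimensional normed spaces are doubling. By Dvoretzky's theorem [Dvo61], every infinite-dimensional normed space contains every finite-dimensional Euclidean space with distortion at most $1.1$. The proof of Lemma 4.1 gives the constant $1/\sqrt2$, and $1/(1.1\sqrt2)>5/8$. So that lemma, and with it Section 4.2, applies in such a space. ∎

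The hard point sets of Section 4.2 have $O(k)$ points, but their ambient space is enormous. Some blow-up is necessary. Every $N$-point space is $(O(\log N),O(\log N))$-colorable by network decomposition [LS93]. Lemma 5.6 thus gives it a memoryless $O(\log^6N)$-approximation with recourse $1$.

## 6 Forgetting with Recourse 2

We prove Theorem 1.3 in a slightly stronger form, which is needed in Section 7. Here we also allow *idle steps*, which advance the time without changing the point set.

**Theorem 6.1.** *Let $\rho\ge2$ and $D\ge1$. Suppose that $D=k$, or that the point set never has more than $k+D$ points. Then there is a deterministic algorithm such that:*

- *The ratio is at most $5050$.*
- *The recourse is $\rho$, and the horizon is $2\lceil D/(\rho-1)\rceil$.*

Periodic rebuilding with a gradual transition is standard, and it is used for clustering in [GS26, Fan26]. Our task is to carry out the transition with only two swaps per update.

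### 6.1 Algorithm

Put $\tau=\lceil D/(\rho-1)\rceil$. At each time $j\tau$, start a fresh copy $\mathcal F_j$ of $\mathcal F$ on $P_{j\tau}$, and pass it the subsequent updates. Up to time $\tau$, output the solution of $\mathcal F_0$. For $j\ge1$, the *epoch* from $j\tau$ to $(j+1)\tau$ begins with the solution of $\mathcal F_{j-1}$ and will end with that of $\mathcal F_j$.

#### 6.1.1 Start of an Epoch

Let $A$ be the solution of $\mathcal F_{j-1}$ at time $j\tau$. This set stays fixed during the epoch. Let $P$, $B$, and $S$ denote the current point set, the current solution of $\mathcal F_j$, and our current output. Initially $S=A$.

Once $S=B$, we copy $B$ for the rest of the epoch. If $|P|\le k$ initially, then already $S=B=P$. If $|P|$ later falls to $k$, we output $B=P$, which is within one swap of the previous output. So assume from now on that $|P|>k$.

Put $\Gamma=\operatorname{cost}(P_{j\tau},A)>0$, and partition $\mathcal X$ into *cells*. A point within distance $\Gamma$ of $A$ belongs to the cell of its nearest point of $A$. Every other point forms a cell of its own. All cells have diameter at most $2\Gamma$. By Theorem 3.3(3), the cell of $a\in A$ contains every point at distance less than $\Gamma/50$ from $a$.

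Call the points of $S\setminus B$ *leftovers*. We maintain three invariants, all of which hold initially.

**Invariant 1:** $S\subseteq P$, $|S|=k$, and every leftover belongs to $A$.

**Invariant 2:** Every leftover is the only point of $S$ in its cell.

**Invariant 3:** Every cell that meets $B$ also meets $S$.

#### 6.1.2 Point Updates

After updating $P$ and $B$, perform the following steps.

1. Remove from $S$ any point that has just left $P$ or $B$.
2. For every cell that meets $B$ but not $S$, add one of its points of $B$ to $S$.
3. Restore the size of $S$.
   - If $|S|=k+1$, remove a leftover whose cell does not meet $B$.
   - If $|S|=k-1$, add a point of $B\setminus S$ that lies in no leftover's cell. If there is no such point, replace a leftover by two points of $B$ from its cell.
4. While a leftover exists and fewer than $\rho$ points have been removed in this update, do the following. If some leftover's cell meets $B$, replace that leftover by a point of $B$ from its cell. Otherwise, replace any leftover by any point of $B\setminus S$.

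### 6.2 Analysis of the Algorithm

**Lemma 6.2.** *The steps can be carried out, preserve the invariants, and use at most $\rho$ swaps. In each update, the number of leftovers drops by at least $\rho-1$ or reaches zero.*

*Proof.* Step 1 removes $i\le1$ points. Indeed, at most one point leaves $B$. A deleted point is either that point, or it lies outside $B$, in which case $B$ is unchanged by Theorem 3.3(4). No new leftover ever appears, because a point leaving $B$ is removed from $S$, and we add only points of $B$.

By Invariant 3, a cell treated in Step 2 contains either the removed point or the point that has just entered $B$. So Step 2 adds at most $i+1$ points, and afterwards $|S|\in\{k-1,k,k+1\}$. All invariants now hold, except possibly for the size of $S$.

Let $L$ be the number of leftovers at this moment. They lie in $L$ different cells, and by Invariant 2 all points of $B$ in these cells belong to $B\setminus S$. Moreover,
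$$|B\setminus S|=L+k-|S|.$$
If $|S|=k+1$, then $|B\setminus S|=L-1$, so some leftover's cell does not meet $B$. If $|S|=k-1$, then $|B\setminus S|=L+1$. In that case either one of these points avoids all $L$ cells, or one of the cells contains two of them. So Step 3 is possible, and each of its options preserves Invariants 2 and 3.

Step 4 also preserves the invariants. Its first option acts within one cell. In its second option, no leftover's cell meets $B$. The vacated cell then needs no center, and the added point shares its cell with no leftover.

Steps 1–3 add as many points as they remove, and they remove at most two. If they remove two, then the one removed in Step 3 is a leftover. Every removal in Step 4 is of a leftover. Thus all but at most one of the removals reduce the number of leftovers, and we stop only after $\rho$ removals or when no leftover remains. ∎

**Lemma 6.3.** *The invariants imply $\operatorname{cost}(P,S)\le101\operatorname{cost}(P,B)$.*

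*Proof.* Put $\beta=\operatorname{cost}(P,B)$. If $\beta\ge\Gamma/50$, then Invariant 3 gives $\operatorname{cost}(P,S)\le\beta+2\Gamma\le101\beta$.

Suppose that $\beta<\Gamma/50$. Every leftover $a$ lies in $P$, so some $b(a)\in B$ is within distance $\beta$ of it. Since $a\in A$, the point $b(a)$ lies in the cell of $a$. By Invariant 2, the map $a\mapsto b(a)$ is an injection from $S\setminus B$ to $B\setminus S$. These sets have equal size, so it is a bijection. Hence every point of $B$ is within $\beta$ of $S$, and $\operatorname{cost}(P,S)\le2\beta$. ∎

*Proof of Theorem 6.1.* An epoch that starts with $S\ne B$ has at most $\min\{k,|P|-k\}\le D$ leftovers. By Lemma 6.2, it ends with $S=B$, as the next epoch requires. The same lemma bounds the recourse. Lemma 6.3 and Theorem 3.3(2) give the ratio $5050$.

For $j\ge1$ and $j\tau<t\le(j+1)\tau$, the output is determined by $t$ and $P_{(j-1)\tau},\dots,P_t$. For $t\le\tau$ it is determined by $P_0,\dots,P_t$. So the horizon is $2\tau$. ∎

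## 7 The Trade-off for Shorter Horizons

The following theorem, together with Corollary 5.5, completes the proof of Theorem 1.4.

**Theorem 7.1.** *For $\rho\ge16$ and $T\ge0$, there is a deterministic algorithm with recourse $\rho$, horizon $T$, and ratio $O\big(1+\frac{k}{\rho(T+1)}\big)$.*

For $T<8$, Corollary 5.5 suffices. Otherwise, put
$$\tau=\lfloor T/8\rfloor,\qquad\mu=\lfloor\rho/2\rfloor\ge8,\qquad m=(\mu-7)\tau,\qquad k'=k+3\tau,\qquad t_j=2j\tau.$$
We maintain a slowly changing set $W_t\subseteq P_t$ of at most $k+2\mu\tau$ points, and run Theorem 6.1 on it. Running a consistent algorithm on a bicriteria solution follows [BCFL+25, GS26]. Opening extra centers to absorb future deletions is also a known device; see [Fan26]. The new ingredient is that our successive bicriteria solutions are close to each other although each is computed from scratch.

### 7.1 Algorithm

**Snapshots.** At time $t_j$, compute $G^j=G_{k',m}(P_{t_j})$. Partition $P_{t_j}$ into cells by nearest point of $G^j$, and make every other point of $\mathcal X$ a cell of its own. For $t_j\le t\le t_j+3\tau$, let $Q^j_t$ contain one point of $P_t$ from each cell that meets $P_t$. We take the cell's point of $G^j$ if it is present, and otherwise the $\prec$-least present point.

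Thus $Q^j_{t_j}=G^j$ and $G^j\cap P_t\subseteq Q^j_t$. An update adds at most one point to $Q^j_t$. It affects the membership of the updated point and of at most one other point.

**Transitions.** For $t\le t_1$, let $W_t=Q^0_t$. For $j\ge1$, we pass from $Q^{j-1}$ to $Q^j$ in two stages.

1. For $t_j\le t\le t_j+\tau$, let $W_t=Q^{j-1}_t\cup(Q^j_t\setminus U_t)$. The set $U_t$ starts as $G^j\setminus G^{j-1}$ and loses $\mu-5$ points per update until it is empty.
2. For $t_j+\tau\le t\le t_{j+1}$, let $W_t=Q^j_t\cup(V_t\cap P_t)$. The set $V_t$ starts as $Q^{j-1}_{t_j+\tau}\setminus Q^j_{t_j+\tau}$ and loses $\mu-2$ points per update until it is empty.

**Output.** Start the algorithm of Theorem 6.1 on $W_0$, with recourse $2$ and $D=2\mu\tau$. At time $t$, feed it the changes from $W_{t-1}$ to $W_t$, deletions first, padded with idle steps to exactly $\mu$ steps. Its solution is our output $S_t$.

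### 7.2 Analysis of the Algorithm

**Lemma 7.2.** *The definitions of $W_t$ agree at the ends of the stages. Moreover, $|W_t\triangle W_{t-1}|\le\mu$ and $|W_t|\le k+2\mu\tau$.*

*Proof.* By Theorem 5.1, the sets $S_{k'}(P_{t_{j-1}})$ and $S_{k'}(P_{t_j})$ are within $2\tau$ swaps. Hence
$$\operatorname{sw}(G^{j-1},G^j)\le2\tau+m=(\mu-5)\tau,$$
and $U_t$ is empty at the end of the first stage. The set $V_t$ starts inside $(Q^{j-1}_{t_j+\tau}\setminus G^{j-1})\cup(G^{j-1}\setminus G^j)$. It therefore has at most $3\tau+(\mu-5)\tau=(\mu-2)\tau$ points, and it is empty at the end of the second stage. Finally, $G^j\cap G^{j-1}\subseteq Q^{j-1}_{t_j}$, so the first stage begins with $W_{t_j}=Q^{j-1}_{t_j}$. Thus the definitions agree.

An update in the first stage changes at most $2+2+(\mu-5)$ points of $W_t$. In the second stage, it affects only the updated point, one other point of $Q^j$, and $\mu-2$ points of $V_t$. Up to time $t_1$, it changes at most two points.

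In both stages, $W_t$ lies in the union of $G^{j-1}$, $G^j\setminus G^{j-1}$, at most $3\tau$ points added to $Q^{j-1}$, and at most $2\tau$ points added to $Q^j$. Hence
$$|W_t|\le(k'+m)+(2\tau+m)+5\tau=k+(2\mu-4)\tau .$$
Up to time $t_1$ the size is at most $k'+m+2\tau$, which is smaller. ∎

**Lemma 7.3.** *$\operatorname{cost}(P_t,W_t)\le4\big(\frac{10k'}{m+1}+6\big)R_k(P_t)$.*

*Proof.* The set $W_t$ contains $Q^j_t$ for some $j$ with $0\le t-t_j\le3\tau$. Every point of $P_t$ shares a cell with a point of $Q^j_t$. By Lemma 5.4, the cells have diameter at most $2\big(\frac{10k'}{m+1}+6\big)R_{k'}(P_{t_j})$. Since $|P_{t_j}\setminus P_t|\le3\tau$, Lemma 3.2(2) gives $R_{k'}(P_{t_j})\le2R_k(P_t)$. ∎

*Proof of Theorem 7.1.* By Lemma 7.2, Theorem 6.1 applies, and the recourse is at most $2\mu\le\rho$. By Lemma 3.2(2),
$$\operatorname{cost}(P_t,S_t)\le\operatorname{cost}(P_t,W_t)+5050R_k(W_t)\le\operatorname{cost}(P_t,W_t)+10100R_k(P_t).$$
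Since $m\ge\mu\tau/8\ge\tau$, we have $k'/(m+1)\le8k/(\mu\tau)+3$. As $\mu\tau=\Omega(\rho(T+1))$, Lemma 7.3 gives the claimed ratio.

The inner algorithm has a horizon of $2D=4\mu\tau$ steps, which correspond to $4\tau$ updates. Each $W_t$ is determined by $t$ and the point sets since time $t-4\tau$. The total horizon is therefore at most $8\tau\le T$. ∎
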